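# Synergies between Sparsity and Shared Noise Variances: Identifiability of Cyclic Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic linear Gaussian causal model with equal noise variances is identifiable from observational data. Whether this survives feedback loops has remained open, even for generic weights and graphs without two-cycles. We show that it does: for every such graph and almost all weights, the true model is the unique sparsest one that fits the covariance. It is enough that each variable shares its noise variance with one other variable, and the learner need not know which. For equal variances we also determine exactly which directed graphs are generically identifiable, with two-cycles allowed. The criterion can be tested in randomized polynomial time. The proof combines a sparsity constraint, as in multi-task disentanglement, with stress matrices from rigidity theory.

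## 1 Introduction

The covariance of a linear Gaussian system does not usually determine its causal graph. Peters & Bühlmann (2014) found an important exception: if the graph is acyclic and the noise terms have equal variances, then the graph and its weights are identifiable. The known proofs depend on acyclicity. They find a source or a sink, remove it, and repeat. A system with feedback may have neither.

Drton, Hollering & Wu (2025) studied whether equal variances generically identify *simple* graphs, which may have directed cycles of any length except two. They gave sufficient conditions for distinguishing two simple graphs and checked small cases by computer. The general case was left open.

Our sparsity constraint follows an idea in representation learning. Lachapelle et al. (2023) compare a ground truth, whose weights are generic within their supports, with a competitor that fits perfectly and is no denser. They first show that the two are linearly equivalent. They then show that the competitor is at least as dense in every coordinate, so that the total sparsity budget forces equality everywhere. Our proof contains two analogous steps. Their linear equivalence comes from observing many tasks, whereas we observe a single distribution. Here the role of the tasks is played by infinitesimal perturbations of the true weights.

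### 1.1 Contributions

1. We prove an identifiability result for cyclic linear models with an unknown pattern of shared variances (Theorem 3.1). It covers all simple graphs, which settles the question above (Corollary 3.2).
2. For equal variances, we give a necessary and sufficient condition that applies to every directed graph (Theorem 3.3).
3. We give a graphical sufficient condition that allows two-cycles and reaches the largest possible number of edges (Proposition 3.5).
4. We derive a randomized polynomial-time identifiability test and the consistency of penalized likelihood (Section 3.3).

### 1.2 Background

Let $p\ge2$. We observe $x\in\mathbb R^p$ satisfying
$$x=\Lambda^\top x+\varepsilon,\qquad \mathbb E\,\varepsilon=0,\qquad \operatorname{Cov}(\varepsilon)=\operatorname{diag}(\omega).$$
Here $\Lambda_{ij}$ is the weight of the edge $i\to j$, the diagonal of $\Lambda$ is zero, $A:=I-\Lambda$ is invertible, and $\omega\in(0,\infty)^p$. Write $\theta=(A,\omega)$, and let $a_j$ be the $j$-th column of $A$. The inverse covariance of $x$ is
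$$K(\theta)=\sum_{j=1}^p\omega_j^{-1}a_ja_j^\top. \tag{1}$$
Let $\|\theta\|_0$ be the number of nonzero weights plus the number of distinct noise variances.

**Definition 1.1 (Sparse identifiability).** A parameter $\theta$ is *sparsely identifiable* if $K(\hat\theta)=K(\theta)$ and $\|\hat\theta\|_0\le\|\theta\|_0$ together imply $\hat\theta=\theta$.

The competitor $\hat\theta$ may have any directed graph and any variances.

A *pattern* $\pi=(G,\mathcal C)$ consists of a directed graph $G=([p],E)$ without self-loops and a partition $\mathcal C$ of $[p]$ into classes. Its size is $|\pi|:=|E|+|\mathcal C|$. Let $\mathcal U_G$ be the space of matrices supported on $E$. Let $\Theta_\pi$ be the set of parameters with $A\in I+\mathcal U_G$ and $\omega$ constant on each class. We view $\Theta_\pi$ as an open subset of $\mathbb R^{|\pi|}$, with coordinates $(A_{ij})_{i\to j}$ and one inverse variance per class. Equal variances correspond to $\mathcal C=\{[p]\}$.

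**Notation.** We write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{fa}(j):=\mathrm{pa}(j)\cup\{j\}$. Hats mark the competitor's objects. The symmetric $p\times p$ matrices form a space of dimension $N:=p(p+1)/2$, equipped with the trace inner product. We set $u\vee v:=uv^\top+vu^\top$. The principal submatrix of $\Omega$ on $S$ is $\Omega_S$, with $\det\Omega_\emptyset:=1$. A symmetric matrix is *regular* if all its principal minors are nonzero.

## 2 Stress Matrices Turn Cyclic Models into Regressions

In a cyclic model, regressing a variable on its parents does not generally recover the weights, because the parents are correlated with its noise. In this section we show that regression does work if the covariance is replaced by a normal vector to the model.

By (1), the partial derivatives of $K$ on $\Theta_\pi$ are, up to positive factors, the $|\pi|$ matrices
$$e_i\vee a_j\quad(i\to j),\qquad\qquad \sum_{j\in C}a_ja_j^\top\quad(C\in\mathcal C). \tag{2}$$
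We call this family the *frame* at $A$ and denote its span by $T_\pi(A)$.

**Definition 2.1 (Stress).** A *stress* of $A\in I+\mathcal U_G$ is a symmetric matrix $\Omega$ orthogonal to $T_\pi(A)$. Equivalently,
$$(\Omega A)_{ij}=0\quad(i\to j),\qquad\qquad \sum_{j\in C}a_j^\top\Omega a_j=0\quad(C\in\mathcal C). \tag{3}$$

Suppose every $\Omega_{\mathrm{pa}(j)}$ is invertible. Let $A_G(\Omega)\in I+\mathcal U_G$ be the matrix whose $j$-th column equals $-\Omega_{\mathrm{pa}(j)}^{-1}\Omega_{\mathrm{pa}(j),j}$ on $\mathrm{pa}(j)$, and let
$$D_j(\Omega):=\frac{\det\Omega_{\mathrm{fa}(j)}}{\det\Omega_{\mathrm{pa}(j)}}.$$
These are the usual formulas for regression coefficients and residual variances, applied to a matrix that need not be positive definite.

**Proposition 2.2.** *Let $A\in I+\mathcal U_G$, and let $\Omega$ be symmetric with every $\Omega_{\mathrm{pa}(j)}$ invertible. Then $\Omega$ is a stress of $A$ if and only if $A=A_G(\Omega)$ and*
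$$\sum_{j\in C}D_j(\Omega)=0\qquad\text{for all }C\in\mathcal C. \tag{4}$$

See Appendix A for a proof. A single regular stress therefore determines the weights once the graph is known. Moreover, the equations (4) contain no weights, so they can be used to compare patterns directly.

## 3 Sparse Fitting for Cyclic Causal Discovery

### 3.1 Main identifiability results

Our first theorem requires the existence of one regular stress. We postpone the precise assumption to Section 3.2. All proofs are in Appendix B.

**Theorem 3.1 (Identifiability via sparsity).** *If $\pi$ satisfies Assumption 3.4, then almost every $\theta\in\Theta_\pi$ is sparsely identifiable.*

The intuition is that a competitor with no spare parameters can follow every perturbation of the truth only if it has the same tangent space. It then has the same stresses, and the stresses reveal the pattern.

Let $M_G$ be the set of inverse covariances obtained from $G$ with equal variances.

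**Corollary 3.2 (Simple graphs).** *If $G$ is simple and every class of $\mathcal C$ has at least two nodes, then almost every $\theta\in\Theta_\pi$ is sparsely identifiable. In particular, any two distinct simple graphs satisfy*
$$\dim(M_G\cap M_{\hat G})<\max\{\dim M_G,\dim M_{\hat G}\}.$$

The last inequality says that the class of all simple graphs is generically identifiable. With equal variances we can go further and prove a converse.

**Theorem 3.3 (Exact criterion for equal variances).** *Let $G$ be any directed graph and let $\pi=(G,\{[p]\})$. The following are equivalent.*

1. *Assumption 3.4 holds.*
2. *Some $A\in I+\mathcal U_G$ has a linearly independent frame and a stress $\Omega$ with every $\Omega_{\mathrm{pa}(j)}$ invertible.*
3. *Almost every $\theta\in\Theta_\pi$ is sparsely identifiable.*

*If they fail, then for almost every $\theta\in\Theta_\pi$ there is $\hat\theta\ne\theta$ in $\Theta_\pi$ with $K(\hat\theta)=K(\theta)$.*

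**Characteristic features of these results.** (i) They recover the weights and the variance classes as well as the graph. (ii) They use only second moments of a single distribution. (iii) They place no stability or small-weight condition on either model.

### 3.2 Assumption of Theorem 3.1

**Assumption 3.4 (Regular stress).** Some $A\in I+\mathcal U_G$ has a linearly independent frame and a regular stress.

This is a property of the pattern alone, and the matrix $A$ need not be the true one. For a simple graph we may take $A=I$. The frame then consists of the matrices $e_i\vee e_j$, one for each adjacent pair, and the diagonal indicator matrices of the classes. These are linearly independent. Any diagonal matrix whose diagonal entries are nonzero and sum to zero on each class is a regular stress. Such a matrix exists when no class is a singleton.

Conversely, the assumption excludes singleton classes, since (4) would force some $D_j$ to vanish. It does allow two-cycles.

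**Proposition 3.5 (Forest condition).** *Suppose one can choose a pair of distinct nodes in each class so that the chosen pairs, together with the pairs joined by two-cycles, are distinct and form a forest. Then Assumption 3.4 holds.*

For equal variances, this asks that the two-cycles form a forest on $[p]$ with at least two components. The remaining edges are unrestricted.

### 3.3 A tractable test and a consistent score

**Proposition 3.6.** *The conditions of Theorem 3.3 can be decided in randomized polynomial time with one-sided error.*

Given $n$ i.i.d. observations with empirical second-moment matrix $S_n$, define
$$\ell_n(K):=\tfrac n2\big(\operatorname{tr}(S_nK)-\log\det K\big),\qquad \operatorname{score}_n(\hat\pi):=\inf_{\hat\theta\in\Theta_{\hat\pi}}\ell_n(K(\hat\theta))+\lambda_n|\hat\pi|.$$

**Proposition 3.7.** *Suppose $\pi$ satisfies Assumption 3.4, the noise has finite fourth moments, $\lambda_n\to\infty$ and $\lambda_n/n\to0$. For almost every true parameter in $\Theta_\pi$, the probability that $\pi$ is the unique minimizer of the score over all patterns tends to one.*

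This includes BIC, for which $\lambda_n=\frac12\log n$. We make no claim that the score can be minimized efficiently.

## 4 Related Work

**Equal variances.** For acyclic graphs, identifiability is due to Peters & Bühlmann (2014); see also Loh & Bühlmann (2014) and Chen et al. (2019). Wu & Drton (2023) and Boege et al. (2024) study acyclic models with groups of equal variances. The closest work is Drton, Hollering & Wu (2025), who distinguish simple cyclic graphs through the matroids of their Jacobians, under conditions on out-degrees and parent sets. Corollary 3.2 removes these conditions. We compare tangent spaces directly, so we do not address their finer questions about the matroids.

**Cyclic models.** With unrestricted Gaussian noise, different cyclic graphs can generate the same distributions (Améndola et al., 2020; Ghassami et al., 2020). Other approaches use non-Gaussianity (Lacerda et al., 2008) or interventions (Hütter & Rigollet, 2020). The preprint arXiv:2612.18781 studies causal effects in non-Gaussian cyclic models and in Gaussian models on a single cycle.

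**Identifiability through sparsity.** Our sparsity constraint follows Lachapelle et al. (2023), and our final counting step resembles theirs. Abrahamsen & Rigollet (2018) and Ng et al. (2023) identify sparse factors of a covariance matrix. The former assume a random support, and the latter assume structural conditions that include triangularity.

**Rigidity.** Connelly (2005) used stress matrices to certify generic global rigidity, and Gortler, Healy & Thurston (2010) proved the converse by a mod-two degree argument. We adapt both ideas. Lemma B.4 is an instance of the classical linearity of contact loci, which is also used by Chiantini & Ciliberto (2002). In rigidity the graph is given, whereas here it must be recovered. This is done by Lemma B.3, whose bookkeeping with signed sets is that of imsets (Studený, 2005).

## 5 Examples

The following examples show the limits of the results.

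*Sparsity is needed.* Take $p=7$, and let $\Lambda_{ij}=1$ if $j-i\in\{1,2,4\}$ modulo 7 and $\Lambda_{ij}=0$ otherwise. This graph is simple. With $J$ the all-ones matrix, we have $\Lambda+\Lambda^\top=J-I$ and $\Lambda\Lambda^\top=2I+J$, so $AA^\top=4I$. Every equal-variance model on the empty graph thus has a denser simple competitor. This cannot happen among acyclic graphs.

*Genericity is needed.* On a directed cycle of length at least three with identical nonzero weights, $AA^\top=A^\top A$. With equal variances, reversing the cycle preserves the covariance.

*Shared variances are needed.* On two nodes with unrestricted variances, $1\to2$ and $2\to1$ give the same covariances.

*The edge bound is attained.* Assume equal variances. If $|E|\ge N-1$, then either the frame is dependent or the only stress is zero, so Theorem 3.3 rules out identifiability. On the other hand, take any tournament and turn $p-2$ edges forming a forest into two-cycles. The result has $N-2$ edges and is generically identifiable by Proposition 3.5.

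## 6 Conclusion

We showed that sparsity and shared noise variances generically identify linear causal models with feedback. This holds for every simple graph, and for equal variances we characterized all directed graphs for which it holds. Future work could determine what remains identifiable when some variables share their variance with no other, and look for efficient structure search.

## References

- Abrahamsen, N. and Rigollet, P. Sparse Gaussian ICA. arXiv:1804.00408, 2018.
- Améndola, C., Dettling, P., Drton, M., Onori, F., and Wu, J. Structure learning for cyclic linear causal models. *UAI*, 2020.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Boege, T., Kubjas, K., Misra, P., and Solus, L. Colored Gaussian DAG models. Preprint, 2024.
- *Causal effect identifiability in linear structural causal models with cycles*. arXiv:2612.18781, 2026.
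- Chen, W., Drton, M., and Wang, Y. S. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.
- Chiantini, L. and Ciliberto, C. Weakly defective varieties. *Trans. Amer. Math. Soc.*, 2002.
- Connelly, R. Generic global rigidity. *Discrete Comput. Geom.*, 2005.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Drton, M., Hollering, B., and Wu, J. Identifiability of homoscedastic linear structural equation models using algebraic matroids. *Adv. Appl. Math.*, 2025.
- Ghassami, A., Yang, A., Kiyavash, N., and Zhang, K. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.
- Gortler, S., Healy, A., and Thurston, D. Characterizing generic global rigidity. *Amer. J. Math.*, 2010.
- Hütter, J.-C. and Rigollet, P. Estimation rates for sparse linear cyclic causal models. *UAI*, 2020.
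- Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.
- Lachapelle, S., Deleu, T., Mahajan, D., Mitliagkas, I., Bengio, Y., Lacoste-Julien, S., and Bertrand, Q. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. *ICML*, 2023.
- Loh, P.-L. and Bühlmann, P. High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*, 2014.
- Milnor, J. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.
- Ng, I., Zheng, Y., Dong, X., and Zhang, K. On the identifiability of sparse ICA without assuming non-Gaussianity. *NeurIPS*, 2023.
- Peters, J. and Bühlmann, P. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.
- Studený, M. *Probabilistic Conditional Independence Structures*. Springer, 2005.
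- Wu, J. and Drton, M. Partial homoscedasticity in causal discovery with linear models. *IEEE J. Sel. Areas Inf. Theory*, 2023.

# Appendix

## A Proofs of Section 2

*Proof of Proposition 2.2.* Fix $j$ and write $P=\mathrm{pa}(j)$. The column $a_j$ is supported on $\mathrm{fa}(j)$ and has $j$-th entry one. The first equations in (3) therefore read
$$\Omega_P(a_j)_P+\Omega_{P,j}=0.$$
They hold for all $j$ exactly when $A=A_G(\Omega)$. In that case the Schur complement formula gives
$$a_j^\top\Omega a_j=\Omega_{jj}-\Omega_{j,P}\Omega_P^{-1}\Omega_{P,j}=D_j(\Omega),$$
so the remaining equations in (3) become (4). ∎

## B Proofs of Section 3

### B.1 Technical lemmas

We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** Projections, complements and closures of semialgebraic sets are semialgebraic. A semialgebraic subset of $\mathbb R^r$ with empty interior has dimension less than $r$ and measure zero.
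- **(S2)** If the projection to $\mathbb R^r$ of a semialgebraic set $R\subseteq\mathbb R^r\times\mathbb R^s$ has nonempty interior, then $R$ contains the graph of a $C^1$ map defined on a nonempty open subset of $\mathbb R^r$.
- **(S3)** Semialgebraic maps do not increase dimension, and injective ones preserve it. A nonempty semialgebraic set $M$ satisfies $\dim(\overline M\setminus M)<\dim M$.

The first lemma shows that one example of a nondegenerate stress gives such a stress at almost every $A$. For a collection $\mathcal S$ of subsets of $[p]$, call $A\in I+\mathcal U_G$ *$\mathcal S$-good* if its frame is independent and it has a stress with $\det\Omega_S\ne0$ for all $S\in\mathcal S$.

**Lemma B.1.** *If some $A$ is $\mathcal S$-good, then so is every $A\in I+\mathcal U_G$ outside the zero set of a nonzero polynomial.*

*Proof.* Let $F_1,\dots,F_r$ be the frame at $A$, and let $\Gamma$ be its Gram matrix. For symmetric $W$, define the polynomial expressions
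$$\Omega(A,W):=(\det\Gamma)\,W-\sum_{a,b}\operatorname{adj}(\Gamma)_{ab}\langle F_b,W\rangle F_a,$$
$$Q_{\mathcal S}(A,W):=\det\Gamma\prod_{S\in\mathcal S}\det\Omega(A,W)_S. \tag{5}$$
When $\det\Gamma\neq0$, the matrix $\Omega(A,W)$ is $\det\Gamma$ times the orthogonal projection of $W$ onto the space of stresses. Hence $A$ is $\mathcal S$-good if and only if $Q_{\mathcal S}(A,W)\ne0$ for some $W$. Fix such a $W$ for one good $A$. Then $Q_{\mathcal S}(\cdot,W)$ is the required polynomial. ∎

Let $Z_\pi$ be the set of regular matrices satisfying (4). The next two lemmas extract the pattern from a small piece of $Z_\pi$.

**Lemma B.2 (Recovering the classes).** *Suppose $Z_\pi$ and $Z_{\hat\pi}$ coincide near a point $\Omega^*\in Z_\pi$. Then $\hat{\mathcal C}=\mathcal C$. Moreover, whenever $i$ and $j$ are in the same class,*
$$\hat D_i/D_i=\hat D_j/D_j\quad\text{as rational functions of }\Omega. \tag{6}$$

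*Proof.* Let $V$ be an open neighborhood of $\Omega^*$, consisting of regular matrices, in which the two sets coincide. For $y\in(0,\infty)^p$, put $\Omega^y:=\operatorname{diag}(\sqrt y)\,\Omega\operatorname{diag}(\sqrt y)$. Then
$$D_j(\Omega^y)=y_jD_j(\Omega),\qquad \hat D_j(\Omega^y)=y_j\hat D_j(\Omega). \tag{7}$$

Fix $\Omega\in Z_\pi\cap V$ and consider the linear spaces
$$\Big\{y:\sum_{j\in C}y_jD_j(\Omega)=0\ \ \forall C\in\mathcal C\Big\},\qquad \Big\{y:\sum_{j\in \hat C}y_j\hat D_j(\Omega)=0\ \ \forall \hat C\in\hat{\mathcal C}\Big\}.$$
Both contain the all-ones vector, and by (7) they agree near it. They are therefore equal.

Their common orthogonal complement has two bases: the restrictions of $(D_j(\Omega))_j$ to the classes of $\mathcal C$, and the restrictions of $(\hat D_j(\Omega))_j$ to the classes of $\hat{\mathcal C}$. By regularity, the supports of these vectors are exactly the classes. If a space has a basis with disjoint supports, then its nonzero vectors of inclusion-minimal support are the nonzero multiples of the basis vectors. The two bases thus agree up to permutation and scaling. This gives $\hat{\mathcal C}=\mathcal C$, and it gives (6) at every point of $Z_\pi\cap V$.

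Now take any symmetric $\Omega$ close enough to $\Omega^*$. Choose one node $j_C$ in each class and set
$$y_{j_C}:=1-\frac{\sum_{j\in C}D_j(\Omega)}{D_{j_C}(\Omega)},$$
with all other entries of $y$ equal to one. Then $y$ is close to the all-ones vector and $\Omega^y\in Z_\pi\cap V$. By (7), the ratios in (6) take the same values at $\Omega$ and $\Omega^y$. So (6) holds on an open set, and hence identically. ∎

**Lemma B.3 (Recovering the parents).** *Let $C$ be a class with $|C|\ge2$ on which (6) holds. Then one of the following occurs.*

- *(a) $\widehat{\mathrm{pa}}(j)=\mathrm{pa}(j)$ for all $j\in C$.*
- *(b) $|\widehat{\mathrm{pa}}(j)|=|\mathrm{pa}(j)|+1$ for all $j\in C$.*
- *(c) $C=\{i,j\}$ and $\mathrm{fa}(i)=\mathrm{fa}(j)$.*

*Proof.* Consider the formal sums of subsets
$$w_j:=[\mathrm{pa}(j)]+[\widehat{\mathrm{fa}}(j)]-[\mathrm{fa}(j)]-[\widehat{\mathrm{pa}}(j)].$$
The coefficient of $[S]$ in $w_j$ is the exponent of $\det\Omega_S$ in $\hat D_j/D_j$. The determinant of a symmetric matrix of indeterminates is irreducible, and different nonempty sets $S$ give non-proportional polynomials. By (6) and unique factorization, the coefficient of each nonempty set in $w_j$ is the same for all $j\in C$. This also holds for the empty set, since the coefficients of $w_j$ sum to zero. So $w_j=w$ does not depend on $j\in C$.

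If $\widehat{\mathrm{pa}}(j)=\mathrm{pa}(j)$, then $w_j=0$. Otherwise the four sets in $w_j$ are distinct, because the two families contain $j$ and the two parent sets do not. Thus $w=0$ gives (a).

Suppose $w\ne0$, so that $w$ has two positive sets and two negative sets. Let $X$ be a positive set. For each $j\in C$, we have $X=\mathrm{pa}(j)$ or $X=\widehat{\mathrm{fa}}(j)$, so the symmetric difference $X\triangle\{j\}$ is a negative set. Different nodes give different sets. Hence $C$ has exactly two elements, say $i$ and $j$. Comparing the positive sets of $w_i$ and $w_j$ leaves two cases.

*Case 1: $\mathrm{pa}(j)=\mathrm{pa}(i)$.* Then $\mathrm{fa}(j)\ne\mathrm{fa}(i)$. Comparing negative sets gives $\widehat{\mathrm{pa}}(i)=\mathrm{fa}(j)$ and $\widehat{\mathrm{pa}}(j)=\mathrm{fa}(i)$. This implies (b).

*Case 2: $\mathrm{pa}(j)=\widehat{\mathrm{fa}}(i)$.* Then $i\in\mathrm{fa}(j)$, so $\mathrm{fa}(j)\ne\widehat{\mathrm{pa}}(i)$. Comparing negative sets gives $\mathrm{fa}(j)=\mathrm{fa}(i)$. This is (c). ∎

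### B.2 Proof of Theorem 3.1

If $\theta\in\Theta_\pi$ is not sparsely identifiable, then for some pattern $\hat\pi$ with $|\hat\pi|\le|\pi|$ it belongs to
$$B_{\hat\pi}:=\{\theta\in\Theta_\pi:\ \exists\,\hat\theta\in\Theta_{\hat\pi},\ \hat\theta\ne\theta,\ K(\hat\theta)=K(\theta)\}.$$
There are finitely many such sets, and they are semialgebraic. By (S1), it suffices to show that each has empty interior.

Suppose one does not. By (S2), there are a nonempty open set $O\subseteq\Theta_\pi$ and a $C^1$ map $h:O\to\Theta_{\hat\pi}$ such that
$$K(h(\theta))=K(\theta),\qquad h(\theta)\ne\theta\qquad(\theta\in O). \tag{8}$$
By Lemma B.1, we may shrink $O$ so that each of its points has an independent frame and a regular stress. Shrinking it again, we may assume that
$$A_{ij}\ne-A_{ji}\qquad\text{for every edge }i\to j. \tag{9}$$

**Step 1: the tangent spaces agree.** Let $L$ be the Jacobian of $h$ at $\theta=(A,\omega)\in O$, and write $h(\theta)=(\hat A,\hat\omega)$. Differentiating (8) gives
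$$\mathrm d\big(K|_{\Theta_\pi}\big)=\mathrm d\big(K|_{\Theta_{\hat\pi}}\big)\circ L.$$
The left side has rank $|\pi|$, so
$$|\pi|\le\operatorname{rank}L\le|\hat\pi|\le|\pi|.$$
Thus $|\hat\pi|=|\pi|$ and $L$ is invertible. Taking images, we get
$$T_\pi(A)=T_{\hat\pi}(\hat A). \tag{10}$$
By the inverse function theorem, $h(O)$ is open.

**Step 2: the stress equations agree.** Fix $\theta^*=(A^*,\omega^*)\in O$ and a regular stress $\Omega^*$ of $A^*$. Write $h(\theta^*)=(\hat A^*,\hat\omega^*)$. By (10), $\Omega^*$ is also a stress of $\hat A^*$ for $\hat\pi$. Proposition 2.2 gives $\Omega^*\in Z_\pi\cap Z_{\hat\pi}$ and
$$A^*=A_G(\Omega^*),\qquad \hat A^*=A_{\hat G}(\Omega^*). \tag{11}$$

Let $\Omega\in Z_\pi$ be close to $\Omega^*$. By continuity, $(A_G(\Omega),\omega^*)\in O$. By Proposition 2.2, $\Omega$ is a stress of $A_G(\Omega)$. By (10) it is also a stress of the corresponding competitor, so $\Omega\in Z_{\hat\pi}$.

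Conversely, let $\Omega\in Z_{\hat\pi}$ be close to $\Omega^*$. Then $(A_{\hat G}(\Omega),\hat\omega^*)$ lies in the open set $h(O)$, and the same reasoning gives $\Omega\in Z_\pi$.

Lemma B.2 now gives $\hat{\mathcal C}=\mathcal C$ and (6). Since $|\hat\pi|=|\pi|$, it follows that $|\hat E|=|E|$.

**Step 3: the competitor is at least as dense at every node.** No class is a singleton, so Lemma B.3 applies to every class. We claim that alternative (c) cannot occur.

Suppose $C=\{i,j\}$ and $\mathrm{fa}(i)=\mathrm{fa}(j)=F$. Put $R:=(\Omega^*_F)^{-1}$. For $l\in\{i,j\}$, equation (3) says that $\Omega^*_F(a^*_l)_F$ is a multiple of $e_l$. Hence
$$(a^*_l)_F=Re_l/R_{ll},\qquad D_l(\Omega^*)=1/R_{ll}.$$
By (4), $R_{ii}=-R_{jj}$. Therefore $A^*_{ij}=R_{ij}/R_{jj}=-A^*_{ji}$, which contradicts (9).

Every class thus satisfies (a) or (b).

**Step 4: the budget forces equality.** We have
$$\sum_{j=1}^p\big(|\widehat{\mathrm{pa}}(j)|-|\mathrm{pa}(j)|\big)=|\hat E|-|E|=0.$$
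Each term is zero under (a) and one under (b). So (a) holds for every class, and $\hat G=G$. By (11), $\hat A^*=A^*$. Since $A^*$ is invertible, (1) and (8) give $\hat\omega^*=\omega^*$. Thus $h(\theta^*)=\theta^*$, which contradicts (8). ∎

### B.3 Proof of Corollary 3.2

Assumption 3.4 was verified in Section 3.2, so the first claim follows from Theorem 3.1.

For the second, assume without loss of generality that $|\hat E|\le|E|$. The frame at $I$ is independent, so $\dim M_G=|E|+1$. Let $\theta$ be a sparsely identifiable equal-variance parameter whose graph is exactly $G$. If $K(\theta)\in M_{\hat G}$, then sparse identifiability gives $E\subseteq\hat E$, and hence $G=\hat G$. For distinct graphs, the preimage of $M_G\cap M_{\hat G}$ in the parameter space of $G$ is therefore a semialgebraic null set. By (S1) and (S3), the intersection has dimension at most $|E|$. ∎

### B.4 Proof of Theorem 3.3

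Throughout this section there is a single class. Condition 1 implies condition 3 by Theorem 3.1. We show that condition 2 implies condition 1, and that the failure of condition 2 gives a second solution almost everywhere. Almost every $\theta\in\Theta_\pi$ has $\|\theta\|_0=|\pi|$, so such second solutions contradict condition 3.

Suppose first that the frame is dependent at every $A$. Then condition 2 fails, and the differential of $K$ has rank less than $|\pi|$ everywhere. Its rank is maximal on an open set of full measure. On that set, the constant rank theorem gives fibers of positive dimension, as required.

From now on we may assume that
$$\mathcal A:=\{A\in I+\mathcal U_G:\ A\text{ is invertible and its frame is independent}\}$$
is open and dense. Consider
$$\mathcal B:=\{(A,\Omega):A\in\mathcal A,\ \Omega\text{ is a stress of }A\}.$$
The equations (3) are independent linear equations in $\Omega$. Hence $\mathcal B$ is a smooth manifold of dimension $|E|+(N-|E|-1)=N-1$, and its tangent spaces are obtained by linearizing (3). Define
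$$\mathcal U(\Omega):=\{U\in\mathcal U_G:(\Omega U)_{ij}=0\text{ for all }i\to j\}\cong\bigoplus_j\ker\Omega_{\mathrm{pa}(j)},$$
and let $k:=\dim\mathcal U(\Omega)$.

Call a point of $\mathcal B$ *typical* if $k$ is constant near it in $\mathcal B$. Since $k$ is upper semicontinuous, a point minimizing $k$ in an open set is typical. Typical points are therefore dense.

At each point of $\mathcal B$, let $\mathcal W$ be the space of symmetric matrices orthogonal to $\dot\Omega$ for every tangent vector $(\dot A,\dot\Omega)$.

**Lemma B.4.** *At a typical point, $\dim\mathcal W=k+1$, and $XX^\top\in\mathcal W$ for all $X\in\mathcal L:=\mathbb RA\oplus\mathcal U(\Omega)$.*

*Proof.* We first show that, at every point of $\mathcal B$,
$$\operatorname{tr}(Y^\top\Omega X)=0\qquad\text{for all }X\in\mathcal L,\ Y\in\mathbb RI+\mathcal U_G. \tag{12}$$
For $Y\in\mathcal U_G$, this holds because $\Omega X$ vanishes on $E$. It remains to check $Y=A$. This follows from (3), which gives $\operatorname{tr}(A^\top\Omega A)=0$ and $\operatorname{tr}(A^\top\Omega U)=\operatorname{tr}(U^\top\Omega A)=0$ for all $U\in\mathcal U_G$.

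Linearizing (3) shows that $(U,0)$ is tangent to $\mathcal B$ exactly when $U\in\mathcal U(\Omega)$. Indeed, the remaining equation $\operatorname{tr}(U^\top\Omega A)=0$ holds automatically. The projection $(\dot A,\dot\Omega)\mapsto\dot\Omega$ thus has rank $N-1-k$, which gives $\dim\mathcal W=k+1$.

Take a smooth curve $(A(t),\Omega(t))$ in $\mathcal B$ through the typical point. Since $k$ is locally constant, any $X\in\mathcal L$ extends to a smooth curve $X(t)\in\mathcal L(t)$. By (12), $\operatorname{tr}(X(t)^\top\Omega(t)X(t))=0$. Differentiating gives
$$\langle\dot\Omega,XX^\top\rangle+2\operatorname{tr}(\dot X^\top\Omega X)=0.$$
The second term vanishes by (12), because $\dot X\in\mathbb RI+\mathcal U_G$. ∎

**Condition 2 implies condition 1.** By Lemma B.1, the open set $\mathcal B_0\subseteq\mathcal B$ on which $k=0$ is nonempty. Its points are typical, and Lemma B.4 gives $\mathcal W=\mathbb R\,AA^\top$ at each of them.

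Suppose no point of $\mathcal B_0$ has a regular $\Omega$. Finitely many closed sets $\{\det\Omega_S=0\}$ then cover $\mathcal B_0$, so one of them contains a nonempty open set. In that open set, choose a point where $\operatorname{rank}\Omega_S$ is maximal, and hence locally constant. Choose $v\ne0$ supported on $S$ with $\Omega_Sv_S=0$.

Along any smooth curve in $\mathcal B$ through this point, $v$ extends smoothly to vectors $v(t)$ with the same properties. Differentiating $v(t)^\top\Omega(t)v(t)=0$ gives $v^\top\dot\Omega v=0$. So $vv^\top\in\mathcal W=\mathbb R\,AA^\top$. This is impossible, since $AA^\top$ has rank $p\ge2$.

**Failure of condition 2 gives a second solution.** Now $k\ge1$ everywhere on $\mathcal B$. At a typical point $(A,\Omega)$, Lemma B.4 gives a smooth map between real projective spaces of dimension $k$:
$$q:\mathbb P(\mathcal L)\to\mathbb P(\mathcal W),\qquad [X]\mapsto[XX^\top].$$
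It is well defined because $\operatorname{tr}(XX^\top)>0$ for $X\ne0$. It is not surjective, because $\dim\mathcal W\ge2$ implies that $\mathcal W$ contains a nonzero traceless matrix.

For a smooth map between compact connected manifolds of equal dimension without boundary, the parity of the number of preimages is the same at all regular values (Milnor, 1965, §4). Every regular value of $q$ therefore has an even number of preimages.

The differential of $q$ at $[A]$ sends $U\in\mathcal U(\Omega)$ to $AU^\top+UA^\top$ modulo $AA^\top$. It is injective because the frame is independent. So $q$ maps small open neighborhoods of $[A]$ onto open sets. By Sard's theorem, each of these open sets contains a regular value outside the null set $q(\mathbb P(\mathcal U(\Omega)))$.

Such a value has a preimage $[A+U_1]$ with $U_1$ as small as we wish. By parity it has a second preimage, which has the form $[A+U_2]$ with $U_2\ne U_1$. Thus
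$$(A+U_1)(A+U_1)^\top=c\,(A+U_2)(A+U_2)^\top,$$
where $c>0$ by taking traces. Both matrices are invertible when $U_1$ is small. For every $\sigma^2>0$, the model $A+U_1$ with variance $\sigma^2$ has the same covariance as the model $A+U_2$ with variance $\sigma^2/c$.

Typical points project onto a dense subset of $\mathcal A$. The parameters admitting a second solution therefore form a dense semialgebraic subset of $\Theta_\pi$. By (S1), its complement has measure zero. ∎

### B.5 Proof of Proposition 3.5

Let $\{u_C,v_C\}$ be the pair chosen in class $C$. For $d\in\mathbb R^p$, let $d_C$ be its restriction to $C$, extended by zeros. Consider the vectors
$$d_C\quad(C\in\mathcal C),\qquad e_i-e_j\quad(i<j,\ i\leftrightarrow j). \tag{13}$$
For $d=\sum_C(e_{u_C}-e_{v_C})$, they are the incidence vectors of a forest, so they are independent. Perturb $d$ slightly so that all its entries are nonzero, its class sums remain zero, and (13) remains independent. This is possible because no class is a singleton.

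Define $R\in\mathcal U_G$ by $R_{ij}=1/d_i$ if $i\leftrightarrow j$ and $R_{ij}=0$ otherwise. Let $r_j$ be its columns, and put $A_t:=I+tR$. For each two-cycle with $i<j$, replace the frame element $e_j\vee a_i$ at $A_t$ by
$$Y_{ij}:=\frac{e_i\vee a_j-e_j\vee a_i}{t}=e_i\vee r_j-e_j\vee r_i.$$
For $t\ne0$, this preserves both the span and the number of elements. The modified family is continuous at $t=0$. There it consists of the diagonal class indicators, one matrix $e_i\vee e_j$ for each adjacent pair, and the matrices $Y_{ij}$.

The diagonal of $Y_{ij}$ is $2(e_i/d_i-e_j/d_j)$. Take a linear relation in the limiting family, extract its diagonal, and multiply entrywise by $d$. Independence of (13) forces the coefficients of the class indicators and of the $Y_{ij}$ to vanish. The remaining coefficients then vanish too. So the limiting family is independent.

The regular matrix $\operatorname{diag}(d)$ is orthogonal to every member of the limiting family. By continuity, for small $t\ne0$ the frame at $A_t$ is independent, and the orthogonal projection of $\operatorname{diag}(d)$ onto its space of stresses is regular. ∎

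### B.6 Proofs of Section 3.3

*Proof of Proposition 3.6.* Let $\mathcal S$ be the collection of parent sets. Condition 2 of Theorem 3.3 says that the polynomial $Q_{\mathcal S}$ in (5) is nonzero. Put $r=|E|+1\le p^2$. The frame has entries of degree at most two, so
$$\deg Q_{\mathcal S}\le4r+|E|(4r+1)\le5p^4.$$
Draw the free entries of $A$ and $W$ independently and uniformly from $\{1,\dots,10p^4\}$. Evaluate $Q_{\mathcal S}$ by exact linear algebra, which takes polynomial time. A nonzero value certifies the condition. If the condition holds, the Schwartz–Zippel lemma gives a nonzero value with probability at least $1/2$. ∎

*Proof of Proposition 3.7.* Write $K_0=K(\theta)$ and $M_{\hat\pi}=K(\Theta_{\hat\pi})$. We first show that, for almost every $\theta$,
$$K_0\notin\overline{M_{\hat\pi}}\qquad\text{whenever }\hat\pi\ne\pi\text{ and }|\hat\pi|\le|\pi|. \tag{14}$$
Almost every $\theta$ is sparsely identifiable, has nonzero weights on all of $E$, and has different variances on different classes. For such $\theta$, the inclusion $K_0\in M_{\hat\pi}$ implies $\theta\in\Theta_{\hat\pi}$. Then $\hat E\supseteq E$ and $\hat{\mathcal C}$ refines $\mathcal C$, which forces $\hat\pi=\pi$.

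By (S3), the set $\overline{M_{\hat\pi}}\setminus M_{\hat\pi}$ has dimension less than $|\pi|$. Since $K$ is an immersion on a dense open subset of $\Theta_\pi$, the preimage of this set has empty interior and is null. This proves (14).

Let $\ell_n^*:=\ell_n(S_n^{-1})$, which is defined with probability tending to one. If $\mu_1,\dots,\mu_p$ are the eigenvalues of $S_nK$, then
$$\ell_n(K)-\ell_n^*=\frac n2\sum_{i=1}^p(\mu_i-1-\log\mu_i)\ge0. \tag{15}$$
Finite fourth moments give $S_n-K_0^{-1}=O_P(n^{-1/2})$. Hence
$$\operatorname{score}_n(\pi)\le\ell_n^*+O_P(1)+\lambda_n|\pi|.$$

A pattern with $|\hat\pi|>|\pi|$ has score at least $\ell_n^*+\lambda_n(|\pi|+1)$. It loses with probability tending to one, because $\lambda_n\to\infty$.

For any other $\hat\pi\ne\pi$, equations (14) and (15), together with $S_n\to K_0^{-1}$, give a constant $c>0$ such that $\operatorname{score}_n(\hat\pi)\ge\ell_n^*+cn$ with probability tending to one. Such a pattern loses because $\lambda_n=o(n)$. There are finitely many patterns, so the result follows. ∎
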